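# Compression based bound for non-compressed network: a short proof without Talagrand's inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki, Abe and Nishimura (2020) showed how to turn a generalization bound for a compressed network into a bound for the network before compression. Their proof relies twice on Talagrand's concentration inequality. We give a short proof that does not use it. One use is replaced by an elementary martingale estimate for nonnegative functions. The other disappears when the standard Rademacher bound is applied to a neighborhood of the compressed model. The resulting bound is sharper: the unspecified constant becomes 2, and the remainder terms vanish. The printed theorem needs its implicit boundedness condition on the loss and two scale corrections. We show by counterexamples that these are necessary, and prove the corrected theorem in full.

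## 1 Introduction

A trained deep network can often be replaced by a much smaller one with almost the same outputs on the training data. Compression based bounds, such as that of Arora et al. (2018), use this fact to control the generalization error of the smaller network. The main theorem of Suzuki et al. (2020) (their Theorem 1, refined in their Theorem 5) transfers such a bound to the original network. The price is a local Rademacher complexity of the differences between original and compressed networks.

Their proof has three probabilistic steps. The first bounds the generalization gap of the compressed network. The second shows that networks which are close on the sample are close in population. The third bounds the difference between the two generalization gaps. The last two steps rest on Talagrand's inequality (Talagrand, 1996; Bousquet, 2002), the second through a ratio inequality quoted from Steinwart and Christmann (2008).

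In this paper we show that this machinery is unnecessary. Apart from what is proved below, we use only symmetrization, contraction and McDiarmid's inequality, all of which the original proof already needs for its first step. Our contributions are as follows.

- We merge the first and third steps. The networks within a given population distance of the compressed model form a deterministic class, and one standard Rademacher bound for this class suffices.
- We prove the second step directly. It concerns only lower deviations of averages of squares, for which a few lines of martingale calculation are enough. We keep the radius $\sqrt{2(\hat r^2+r_*^2)}$ and the confidence $1-3e^{-t}$.

**Table 1.** The two proofs. Notation is given in Sections 2 and 3.

| | Suzuki et al. (2020) | This paper |
|---|---|---|
| Sample distance to population distance | Talagrand's inequality and a peeling theorem | Lemma 1 and a union bound |
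| Generalization gap | Standard Rademacher bound and Talagrand's inequality | Standard Rademacher bound |
| Bias term | $C\big[\Phi(\dot r)+\dot r\sqrt{t/n}+(1+tM)/n\big]$ | $2\Phi(\dot r)$ |

**Other related work.** The comparison of empirical and population norms at a fixed point of the local Rademacher complexity is classical, as is the use of dyadic scales. It is normally derived from Talagrand's inequality; see Bartlett et al. (2005) and the recent account of van der Laan (2026). Mendelson (2014) emphasized that its lower half is the easier one, and proved it under a small-ball condition, which is not available here.

Lemma 1 follows from Talagrand's inequality up to constants, so its interest lies in its short proof. That proof combines two known devices. One is the comparison of a supremum with its leave-one-out version, used for instance by Klein and Rio (2005). The other is the lower tail argument of Maurer (2003) for nonnegative variables and martingales. Marchina (2019, 2021) has developed martingale methods for suprema of empirical processes in much greater generality.

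Turner and Kabán (2022) apply the standard Rademacher bound to predictors that are close in population to their images under a fixed approximation operator. This is the closest precedent for our neighborhood class. Hsu et al. (2021) and Grønlund et al. (2021) also bound the error of an uncompressed network, using data augmentation and pointwise compression guarantees respectively. These works prove different statements from the one considered here.

## 2 Preliminaries: Problem formulation and notations

The data $z_i=(x_i,y_i)$, $i=1,\dots,n$, are i.i.d. with law $P$. We write
$$
Pu=\mathrm E\,u(z_1),\qquad P_nu=\frac1n\sum_{i=1}^n u(z_i),\qquad \|u\|_{L_2}^2=Pu^2,\qquad \|u\|_n^2=P_nu^2 .
$$
Given a loss $\psi$ and a predictor $f$, let $\psi(f)$ be the function $(x,y)\mapsto\psi(y,f(x))$. The expected and training errors are $\Psi(f)=P\psi(f)$ and $\widehat\Psi(f)=P_n\psi(f)$.

With independent uniform signs $\epsilon_i$, the Rademacher complexity of a class $\mathcal U$ and its local version are
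$$
\bar R_n(\mathcal U)=\mathrm E\sup_{u\in\mathcal U}\frac1n\sum_{i=1}^n\epsilon_iu(z_i),\qquad
\dot R_r(\mathcal U)=\bar R_n(\{u\in\mathcal U:\|u\|_{L_2}\le r\}).
$$
We set $\bar R_n(\emptyset)=0$. Suprema are assumed measurable. This is automatic for networks, which depend continuously on finitely many parameters.

Two classes are fixed before the data are seen: the class $\mathcal F$ of trained networks and the class $\mathcal G$ of compressed networks. (Suzuki et al. write $\widehat{\mathcal F}$ and $\widehat{\mathcal G}$.) Sums and differences of classes are Minkowski sums and differences, and $\psi(\mathcal F)=\{\psi(f):f\in\mathcal F\}$.

**Assumption 1.** For each $y$ in the support of the label, $\psi(y,\cdot)$ is 1-Lipschitz.

**Assumption 2.** Every function in $\mathcal F\cup\mathcal G$ takes values in $[-M,M]$.

**Assumption 3.** For each $f\in\mathcal F$, the values of $\psi(f)$ on the support of $P$ lie in an interval of length $B$.

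Assumptions 1 and 2 are made by Suzuki et al. Assumption 3 is not listed there, but their proof uses it with $B=2M$: it bounds $|\psi(f)-\Psi(f)|+|\psi(g)-\Psi(g)|$ by $2M$. Their conditions on the activation and on the input norm will not be needed.

## 3 Compression bound for non-compressed network

As in Suzuki et al., let $\phi:[0,\infty)\to[0,\infty)$ satisfy
$$
\dot R_r(\mathcal F-\mathcal G)\le\phi(r),\qquad \phi(2r)\le2\phi(r)\qquad(r>0).
$$
For $t\ge1$ define
$$
r_*=\inf\Big\{r>0:\ 8M\frac{\phi(r)}{r^2}+M\sqrt{\frac{4t}{r^2n}}+M^2\frac{2t}{r^2n}\le\frac12\Big\}.\tag{1}
$$
The set is nonempty, since it contains $2^j$ for large $j$. Finally, put
$$
\Phi(r)=\bar R_n\big(\{\psi(f)-\psi(g): f\in\mathcal F,\ g\in\mathcal G,\ \|f-g\|_{L_2}\le r\}\big).
$$

**Theorem 1.** *Let Assumptions 1–3 hold. Fix $t\ge1$ and $\hat r\geq0$, and let $\dot r=\sqrt{2(\hat r^2+r_*^2)}$. With probability at least $1-3e^{-t}$, all $\hat f\in\mathcal F$ and $\hat g\in\mathcal G$ with $\|\hat f-\hat g\|_n\le\hat r$ satisfy*
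$$
\Psi(\hat f)\le\widehat\Psi(\hat f)+\underbrace{2\bar R_n(\mathcal G)+B\sqrt{\frac t{2n}}}_{\text{main term}}+\underbrace{2\Phi(\dot r)}_{\text{bias term}}.\tag{2}
$$
*Moreover, $\Phi(\dot r)$ may be replaced by $\dot R_{\dot r}(\psi(\mathcal F)-\psi(\mathcal G))$ or by $\dot R_{\dot r}(\mathcal F-\mathcal G)$.*

The proof is in Appendix A. For comparison, Theorem 5 of Suzuki et al. asserts, with the same probability and a universal constant $C$, that
$$
\Psi(\hat f)\le\widehat\Psi(\hat f)+2\bar R_n(\mathcal G)+\sqrt{\frac{2Mt}n}+C\Big[\Phi(\dot r)+\dot r\sqrt{\frac tn}+\frac{1+tM}n\Big].\tag{3}
$$
Their Theorem 1 has $\dot R_{\dot r}(\psi(\mathcal F)-\psi(\mathcal G))$ in place of $\Phi(\dot r)$. Their hypothesis is printed as $\|\hat f-\hat g\|_n\le\hat r^2$, a misprint for the condition $\|\hat f-\hat g\|_n^2\le\hat r^2$ used in their proof.

In the normalization $M=1$, $B=2$, the radius (1) is exactly theirs. Then (2) gives both of their theorems, with $C=2$ and without the last two terms of (3). For general $M$ and $B=2M$, our statement differs from the printed one in two places:

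- the deviation term is $M\sqrt{2t/n}$ instead of $\sqrt{2Mt/n}$;
- the first coefficient in (1) is $8M$ instead of $8$.

These are the factors obtained by rescaling the case $M=1$. Section 3.1 shows that the printed statement is false without them.

Assumption 3 concerns only a part of the loss that does not depend on the network. Indeed, the loss $\psi(y,u)-\psi(y,0)$ always satisfies it with $B=2M$, and has the same $\Phi$. Thus for any integrable loss, Assumptions 1 and 2 alone give (2) with $B=2M$ and the extra term $\Psi(0)-\widehat\Psi(0)$.

### 3.1 Necessity of the corrections

Both examples satisfy all the assumptions listed by Suzuki et al. They refute both printed theorems for every value of $C$.

**Example 1 (the deviation term).** Let $x=1$, let $y$ be a uniform sign, and take $\psi(y,u)=6y$, so that $B=12$. Let $\mathcal F=\mathcal G=\{0\}$, $\phi=0$, $t=3$ and $\hat r=1/n$. All complexities vanish and the bracket in (3) is $O(1/n)$.

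The generalization gap is $-\frac6n\sum_iy_i$. By the central limit theorem, the probability that (3) fails tends to $\Pr(N>\sqrt{M/6})$, where $N$ is standard normal. For $1\le M\le6$ this limit exceeds $0.158$, whereas $3e^{-3}<0.150$. The case $M=1$ shows that the range of the loss must be restricted. The case $M=6$ shows that $\sqrt{2Mt/n}$ is too small even when $B=2M$.

**Example 2 (the radius).** Let $m$ be even, $n=m^2/2$, $M=40$ and $\psi(y,u)=u$. The input is $(x,x')=(e_a,e_b)\in\mathbb R^{2m}$, with $(a,b)$ uniform on $\{1,\dots,m\}^2$. For a set $A$ of such pairs, the two-layer network
$$
f_A(x,x')=M\sum_{k=1}^m\mathrm{ReLU}\Big(\sum_{l:(k,l)\in A}x'_l-\sum_{k'\ne k}x_{k'}\Big),
$$
clipped to $[-M,M]$, equals $M\mathbf 1\{(a,b)\in A\}$ on the support. Take $\mathcal G=\{0\}$ and $\mathcal F=\{0\}\cup\{f_A:|A|=n\}$.

Every nonzero member of $\mathcal F$ has $L_2$-norm $M/\sqrt2$. Hence $\dot R_r(\mathcal F-\mathcal G)$ vanishes for $r<M/\sqrt2$. It is always at most $M/2$, so $\phi(r)=r$ is allowed.

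Fix $t=3$ and $\hat r=1$. With $8$ in place of $8M$ in (1), we get $r_*\to16$ and $\dot r\to\sqrt{514}<M/\sqrt2$. The local complexity in either version of (3) is therefore zero for large $n$, and the claimed bound on the gap tends to zero. This remains so with the corrected deviation term.

However, the sample occupies at most $n$ of the $2n$ pairs, so some $A$ of size $n$ avoids it. For $\hat f=f_A$ and $\hat g=0$ we have $\|\hat f-\hat g\|_n=0$ and $\Psi(\hat f)-\widehat\Psi(\hat f)=20$.

## 4 Conclusion

The compression based bound for a non-compressed network follows from the standard Rademacher bound and a one-sided martingale estimate. The difference between the two generalization gaps never has to be estimated. The proof gives explicit constants. It also allows the bias term to be computed from $\mathcal F-\mathcal G$, the class whose local complexity already determines the radius.

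## 5 Proof outline of Theorem 1

Deleting one observation from $\sup_u\sum_i(Pu-u(z_i))$, with $u\geq0$, can only increase it. On average, the increase is at most $\sup_uPu$. This gives a sub-Gaussian tail whose variance is proportional to $\sup_uPu$ (Lemma 1).

Applied to squares on dyadic balls, this shows that $\|\hat f-\hat g\|_{L_2}\le\dot r$ with probability at least $1-2e^{-t}$ (Lemma 2). Then $\hat f$ lies in a deterministic neighborhood of $\mathcal G$. The loss class of that neighborhood has complexity at most $\bar R_n(\mathcal G)+\Phi(\dot r)$, and the standard bound finishes the proof.

# Appendix

## A Proof of Theorem 1

The three standard facts that we quote are stated in Appendix B.

**Lemma 1.** *Let $b,\mu>0$, and let $\mathcal U$ be a nonempty class of functions with $0\le u\le b$ and $Pu\le\mu$. Then $Z=\sup_{u\in\mathcal U}(P-P_n)u$ satisfies*
$$
\Pr\Big(Z>\mathrm EZ+\sqrt{2b\mu s/n}\Big)\le e^{-s}\qquad(s>0).
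$$

*Proof.* Put $S=nZ$ and
$$
S_i=\sup_{u\in\mathcal U}\Big\{nPu-\sum_{k\ne i}u(z_k)\Big\}.
$$
Since $0\le u\le b$, we have $0\le S_i-S\le b$. Freeze $(z_k)_{k\ne i}$ and choose $u$ attaining $S_i$ to within $\delta$. Using the same $u$ in $S$ gives $S_i-S\le u(z_i)+\delta$ for every value of $z_i$. Hence the average of $S_i-S$ over $z_i$ is at most $\mu$.

Let $\mathrm E_i$ denote expectation given $z_1,\dots,z_i$. Set $V_i=\mathrm E_i(S_i-S)$ and $v_i=\mathrm E_{i-1}V_i$, so that $0\le V_i\le b$ and $v_i\le\mu$. Since $S_i$ does not involve $z_i$, we have $\mathrm E_iS_i=\mathrm E_{i-1}S_i$, and therefore
$$
\mathrm E_iS-\mathrm E_{i-1}S=v_i-V_i .
$$
Use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with $\mathrm E_{i-1}V_i^2\le b\mu$. For $\lambda>0$ this gives
$$
\mathrm E_{i-1}e^{\lambda(v_i-V_i)}\le e^{\lambda v_i}\big(1-\lambda v_i+\lambda^2b\mu/2\big)\le e^{\lambda^2b\mu/2}.
$$
Successive conditioning yields $\mathrm Ee^{\lambda(S-\mathrm ES)}\le e^{n\lambda^2b\mu/2}$. Now apply Markov's inequality with $\lambda=\sqrt{2s/(nb\mu)}$. ∎

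**Lemma 2.** *With probability at least $1-2e^{-t}$, every $h\in\mathcal F-\mathcal G$ satisfies*
$$
\|h\|_{L_2}^2\le2\big(\|h\|_n^2+r_*^2\big).
$$

*Proof.* It suffices to prove this with $r_*$ replaced by any $r$ in the set in (1), since the corresponding events decrease to the desired one as $r\downarrow r_*$. Such an $r$ satisfies
$$
8M\phi(r)+2Mr\sqrt{t/n}\le r^2/2.\tag{4}
$$
For $j\ge1$ let
$$
\mathcal H_j=\{h\in\mathcal F-\mathcal G:\|h\|_{L_2}\le2^jr\},\qquad Z_j=\sup_{h\in\mathcal H_j}(P-P_n)h^2,
$$
ignoring any empty $\mathcal H_j$. The square is $4M$-Lipschitz on $[-2M,2M]$. So symmetrization, contraction and the two properties of $\phi$ give
$$
\mathrm EZ_j\le8M\bar R_n(\mathcal H_j)\le2^j\cdot8M\phi(r).
$$
Apply Lemma 1 to the squares of $\mathcal H_j$, with $b=4M^2$, $\mu=4^jr^2$ and $s=kt$, where $k\ge1$. With probability at least $1-e^{-kt}$,
$$
Z_j\le2^j\Big(8M\phi(r)+\sqrt{2k}\cdot2Mr\sqrt{t/n}\Big)\le2^j\sqrt{k/2}\;r^2,
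$$
where the last step uses (4).

Take $k=2$ for $j=1$, and $k=j-1$ for $j\ge2$. The total failure probability is at most
$$
e^{-2t}+\sum_{k\ge1}e^{-kt}\le\Big(\frac1e+\frac e{e-1}\Big)e^{-t}<2e^{-t}.
$$
Outside the failure event,
$$
Z_1\le2r^2,\qquad Z_j\le(1+4^j/8)\,r^2\quad(j\ge2).
$$
Here we used $2\sqrt2\le3$ for $j=2$, and $(j-1)/2\le4^{j-3}$ for $j\ge3$.

Given $h$, let $j\ge1$ be the first index with $h\in\mathcal H_j$. If $j=1$, then $\|h\|_{L_2}^2\le\|h\|_n^2+2r^2$. If $j\ge2$, then $\|h\|_{L_2}^2>4^{j-1}r^2$, so
$$
\|h\|_{L_2}^2-\|h\|_n^2\le Z_j\le r^2+\tfrac12\|h\|_{L_2}^2 .
$$
In both cases the claim follows. ∎

*Proof of Theorem 1.* Consider the deterministic class
$$
\mathcal F_0=\{f\in\mathcal F:\ \|f-g\|_{L_2}\le\dot r\text{ for some }g\in\mathcal G\}.
$$
On the event of Lemma 2, every $\hat f$ in the statement belongs to $\mathcal F_0$. We may therefore suppose that $\mathcal F_0$ is nonempty.

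By Assumption 3, changing one observation changes $\sup_{f\in\mathcal F_0}(\Psi(f)-\widehat\Psi(f))$ by at most $B/n$. McDiarmid's inequality and symmetrization show that, with probability at least $1-e^{-t}$,
$$
\sup_{f\in\mathcal F_0}\big(\Psi(f)-\widehat\Psi(f)\big)\le2\bar R_n(\psi(\mathcal F_0))+B\sqrt{\frac t{2n}}.\tag{5}
$$
For $f\in\mathcal F_0$, write $\psi(f)=\psi(g)+(\psi(f)-\psi(g))$ with $g\in\mathcal G$ and $\|f-g\|_{L_2}\le\dot r$. Taking the two suprema separately and then using contraction, we obtain
$$
\bar R_n(\psi(\mathcal F_0))\le\bar R_n(\psi(\mathcal G))+\Phi(\dot r)\le\bar R_n(\mathcal G)+\Phi(\dot r).
$$
Substituting into (5) proves (2), with total failure probability at most $3e^{-t}$.

It remains to justify the two replacements. Since $|\psi(f)-\psi(g)|\le|f-g|$, we have $\Phi(\dot r)\le\dot R_{\dot r}(\psi(\mathcal F)-\psi(\mathcal G))$. Contracting first and then writing $f=g+(f-g)$ gives instead
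$$
\bar R_n(\psi(\mathcal F_0))\le\bar R_n(\mathcal F_0)\le\bar R_n(\mathcal G)+\dot R_{\dot r}(\mathcal F-\mathcal G).\qquad∎
$$

## B Auxiliary lemmas

**Symmetrization** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). For a nonempty, uniformly bounded class $\mathcal U$,
$$
\mathrm E\sup_{u\in\mathcal U}(P-P_n)u\le2\bar R_n(\mathcal U).
$$

**Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Let $I$ be an interval and $A\subset I^n$ a nonempty bounded set. If $\varphi_1,\dots,\varphi_n:I\to\mathbb R$ are $\kappa$-Lipschitz, then
$$
\mathrm E\sup_{a\in A}\sum_i\epsilon_i\varphi_i(a_i)\le\kappa\,\mathrm E\sup_{a\in A}\sum_i\epsilon_ia_i .
$$

**Bounded differences** (McDiarmid, 1989). Let $W$ be a function of $n$ independent variables that changes by at most $c$ when any one of them is changed. Then
$$
\Pr\big(W>\mathrm EW+c\sqrt{nt/2}\big)\le e^{-t}\qquad(t>0).
$$
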